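# Smooth regions can be refocused at the rate of a slice: duration and sparsity bounds for the Bloch equation

Claude

*Autonomous unpublished manuscript*

We study how accurately a radio-frequency pulse of duration $T$ and $L^1$ norm $A$ can refocus a region in $\mathbb R^d$, $d\ge2$. The model is the Bloch equation without relaxation or off-resonance, with a bounded complex pulse and a bounded linear gradient field. For regions with $C^s$ boundary, $s>d-1$, the optimal squared tracking error is of exact order $1/T$, as for a slice. One fixed periodic gradient waveform attains this order. In the linear $k$-space model, the squared error of the amplitude profile of a ball cannot decay faster than $T^{-1/d-o(1)}$.

For every $s>0$, the worst-case error over regions with boundaries bounded in $C^s$ is $T^{-1}+T^{-s/(d-1)}+A^{-2s/(d-1)}$, up to logarithmic factors. The class of convex regions obeys this law with $s=2$. For a region bounded by a nonsingular algebraic surface, a polylogarithmic $L^1$ norm suffices for the error $1/T$, again up to logarithmic factors. The results are asymptotic, and the constants of our constructions are large.

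**Keywords:** Bloch equations, optimal control, RF pulse design, sparse control, ensemble control, metric entropy

## 1. Introduction

We consider the design of radio-frequency (RF) refocusing pulses in the form

$$\min\ \tfrac12\big\||b|^2-\chi_\Sigma\big\|_{L^2(\Omega)}^2\quad\text{over pulses of duration}\le T\text{ and }L^1\text{ norm}\le A. \tag{P}$$

Here $\Omega\subset\mathbb R^d$ is the field of view, $\Sigma$ is the selected region, and $b$ is the Cayley–Klein parameter at the final time. Mannel and Rund [13, Section 5.3] compute local minimizers of a penalized version of (P) for a slice. They include the $L^1$ norm to account for the duty cycle of the amplifier. We ask how small the *global* optimal value is when the slice is replaced by a region with curved boundary.

Multidimensional pulse design is usually based on excitation $k$-space [16, 21]. In this linear model the profile is a superposition of the spatial frequencies visited by the gradient. Fourier synthesis of a curved edge of width $\delta$ must cover a ball of radius $1/\delta$, which takes a time of order $\delta^{-d}$. A slice needs only $\delta^{-1}$. We prove that, for smooth regions, the nonlinear Bloch equation removes this gap.

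Design algorithms for large tip angles are given in [7, 12], and ensemble controllability of the Bloch equation is studied in [2, 9]. The same matrix products occur in multivariable quantum signal processing. For that setting, see [14] for obstructions to exact synthesis, [17] for universal approximation, and [19] for the composition of protocols, including step functions. The exponent $s/(d-1)$ is the entropy exponent of sets with $C^s$ boundary [6], and neural networks attain it [18]. To our knowledge, the optimal rates for (P) were not known. We credit the individual tools where they are used.

Our contributions are

- the exact order $1/T$ for regions of smoothness $s>d-1$;
- upper and lower bounds in $T$ and $A$ that match up to logarithms for every $s>0$;
- pulses for balls and other nonsingular algebraic regions whose $L^1$ norm is polylogarithmic in the accuracy, whereas the linear model requires a power.

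Section 2 states the results. Section 3 develops the components of the pulses, Section 4 assembles them, and Section 5 proves the lower bounds. Section 6 concludes.

## 2. Problem setting and main results

### 2.1. Problem setting

Let $d\ge2$, $d':=d-1$, and let $\Omega$ be the open unit ball of $\mathbb R^d$. A *pulse* of duration $T$ consists of measurable controls $u,v:[0,T]\to\mathbb R$ and $w:[0,T]\to\mathbb R^d$ with $u^2+v^2\le1$ and $|w|\le1$. Its *area* is $\int_0^T|u+iv|\,dt$. In terms of the Pauli matrices, the spin-domain form of $\dot{\mathbf M}=\mathbf M\times(u,v,w\cdot x)$ is

$$\partial_tU=\tfrac i2\big(u\sigma_1+v\sigma_2+(w\cdot x)\sigma_3\big)U,\qquad U(0,x)=I. \tag{1}$$

The *propagator* of the pulse is

$$U(x):=U(T,x)=\begin{pmatrix}a&-\bar b\\ b&\bar a\end{pmatrix}\in SU(2).$$

We denote the objective of (P) by $f_\Sigma(U)$ and its infimum by $E_\Sigma(T,A)$. The area never exceeds the duration, so $E_\Sigma(T):=E_\Sigma(T,T)$ is the value without an area constraint.

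Let $J:=i\sigma_1$, which represents a rotation by $\pi$, and let $\|\cdot\|$ be the operator norm. We prove all upper bounds for the stronger functional

$$D_\Sigma(U):=\int_\Omega\|U(x)-J^{\chi_\Sigma(x)}\|^2\,dx.$$

It dominates both $2f_\Sigma(U)$ and $\|b-i\chi_\Sigma\|^2_{L^2(\Omega)}$.

**Remark 1.** Unlike [13], we use both RF channels. If $v\equiv0$, then $U(-x)=\sigma_1U(x)\sigma_1$, so only even profiles $|b|^2$ occur.

### 2.2. Assumptions and results

**Definition 1.** Let $s>0$, $m:=\lceil s\rceil-1$ and $\Lambda\ge1$. An *$s$-epigraph* is a set $\{y_d>g(y')\}$, where $y=(y',y_d)=Ox$ with $O$ orthogonal, and $g:\mathbb R^{d'}\to\mathbb R$ satisfies one of the following conditions.

- (H) On $[-2,2]^{d'}$ the derivatives of $g$ up to order $m$ are bounded by $\Lambda$. Those of order $m$ are Hölder continuous with exponent $s-m$ and constant $\Lambda$.
- (C) We have $s=2$, $g$ is convex and $\Lambda$-Lipschitz, and $|g(0)|\le\Lambda$.

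The class $\mathcal R(s,\Lambda)$ consists of all sets that agree almost everywhere in $\Omega$ with a Boolean combination of at most $\Lambda$ such epigraphs.

Unless stated otherwise, positive constants $c,C$ depend only on $d,s,\Lambda$ and the exponents in the statement at hand.

**Lemma 2.1.**

1) *Every bounded domain with $C^s$ boundary belongs to $\mathcal R(s,\Lambda)$ for some $\Lambda$.*
2) *Every convex set belongs to $\mathcal R(2,\Lambda)$ with $\Lambda=\Lambda(d)$.*
3) *Let $g$ satisfy* (H) *or* (C)*, and fix a cubic grid of mesh $\rho\le1$ in $\mathbb R^{d'}$. There is a cellwise polynomial $g_\rho$ of degree at most $m$, with coefficients bounded by $C$, such that $\|g-g_\rho\|_{L^1([-1,1]^{d'})}\le C\rho^s$.*

*Proof.* **Proof of 1):** Divide $[-1,1]^d$ into cubes so small that each misses the boundary or lies in a boundary chart. Extend the local graph functions using cutoffs. Each cube is an intersection of epigraphs of constants.

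**Proof of 2):** We may assume that the set is closed and meets $\Omega$. Within $\Omega$ it is an intersection of half-spaces whose boundaries meet $\Omega$. Sort them into $2d$ groups by the index and sign of a component of the normal with largest modulus. The intersection of one group is the epigraph of a supremum of affine functions with coefficients bounded by $C(d)$.

**Proof of 3):** Under (H) use Taylor polynomials. Under (C) take, on each open cell $Q$, the affine function with the same mean and mean gradient as $g$. Two applications of Poincaré's inequality bound the $L^1(Q)$ error by $C\rho^2|D^2g|(Q)$. Convexity gives $|D^2g|\le C\Delta g$ as measures, and $\Delta g$ has mass at most $C\Lambda$ on $[-2,2]^{d'}$. □

Our first result concerns the duration.

**Theorem 2.2.**

1) *Let $s>d-1$. Then $E_\Sigma(T)\le C/T$ for all $\Sigma\in\mathcal R(s,\Lambda)$ and $T\ge1$. This bound is attained with a smooth periodic gradient waveform $w^*$ of mean zero that depends only on $d$.*
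2) *If $\Sigma$ is measurable and $0<|\Sigma\cap\Omega|<|\Omega|$, then there is $c_\Sigma>0$ with $E_\Sigma(T)\ge c_\Sigma/T$ for all $T\ge1$.*

The $k$-space path of $w^*$ is a fixed bounded loop, whatever the resolution. The next result treats both constraints and all degrees of smoothness.

**Theorem 2.3.** *Let $s>0$, let $\Lambda\ge\Lambda_0(d,s)$ be sufficiently large, and let $T,A\ge3$. Set*

$$R:=T^{-1}+T^{-s/(d-1)}+A^{-2s/(d-1)},\qquad L:=\log\min\{T,A\}.$$

*Then*

$$c\,R\,L^{-C}\le\sup_{\Sigma\in\mathcal R(s,\Lambda)}E_\Sigma(T,A)\le C\,R\,L^{C}.$$

*The same bounds hold with $s=2$ for the supremum over all convex sets.*

Thus every convex region has error $O(1/T)$ for $d=2$ and $O((\log T)^C/T)$ for $d=3$. Algebraic regions admit much sparser pulses.

**Theorem 2.4.** *Let $\Sigma=\{h>0\}$, where $h$ is a real polynomial with $\nabla h\ne0$ on $\{h=0\}\cap\overline\Omega$. There is $C=C(h)$ such that*

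$$E_\Sigma\big(T,\,C(\log T)^C\big)\le C(\log T)^C/T\qquad\text{for all }T\ge3.$$

In the pulses that we construct for Theorems 2.3 and 2.4, the RF amplitude is always $0$ or $1$. Their area is therefore the time during which the amplifier is on.

For comparison, linearizing (1) in the RF pulse gives the $k$-space model

$$b_{\rm lin}(x)=\frac i2\int_0^T(u+iv)(t)\,e^{i(K(t)-K(T)/2)\cdot x}\,dt,\qquad K(t):=\int_0^tw. \tag{2}$$

**Proposition 2.5.** *Let $\Sigma=\{|x|<1/2\}$, $\kappa>0$ and $T,A\ge1$. Every pulse of duration at most $T$ and area at most $A$ satisfies*

$$\|b_{\rm lin}-i\chi_\Sigma\|_{L^2(\Omega)}^2\ge c\big(T^{-1/d-\kappa}+A^{-2/(d-1)}\big),$$

$$\big\||b_{\rm lin}|^2-\chi_\Sigma\big\|_{L^2(\Omega)}^2\ge c\big(T^{-2/d-\kappa}+A^{-4/(d-1)}\big).$$

## 3. Components of the pulses

The pulses make each spin decide on which side of the boundary it lies. They store local polynomial coefficients of the boundary, convert the height above it into a phase, and test the sign of that height. Only the boundary has to be stored, which explains the gain over Fourier synthesis.

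### 3.1. Words and logical operations

Write $Z(\varphi):=e^{i\varphi\sigma_3}$. We use three consequences of (1).

- Concatenating pulses multiplies their propagators. Reversing and negating the controls inverts the propagator.
- The matrix $Z(k\cdot x)$ is realized with duration $2|k|$ and area zero.
- The matrix $\exp(i\varphi(\sigma_1\cos\vartheta+\sigma_2\sin\vartheta))$ is realized with duration and area $2|\varphi|$. By Euler angles, every constant in $SU(2)$ is realized with bounded duration and area.

A *word of length $n$* in $G_1,G_2,\dots\in SU(2)$ is a product of at most $n$ factors, each a constant in $SU(2)$ or some $G_j^{\pm1}$. If the $G_j$ have duration at most $T$ and area at most $A$, the word has duration at most $n(T+C)$ and area at most $n(A+C)$. Changing each $G_j$ by at most $\varepsilon$ changes the word by at most $n\varepsilon$.

For $\tau\in\{0,1\}$ put $e_\tau(G):=\|G-J^\tau\|\le2$. We say that $G$ has *value $\tau$ up to $\varepsilon$* if $e_\tau(G)\le\varepsilon$. The next lemma is an approximate version of Barrington's commutator construction [1] in its single-qubit form [4, Theorem 4]. The quadratic estimate is familiar from the Solovay–Kitaev theorem [5].

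**Lemma 3.1.**

1) *There are words $\neg G$, $G\wedge G'$ and $G\vee G'$ of bounded length such that $e_\tau(\neg G)=e_{1-\tau}(G)$ and*
$$e_0(G\wedge G')\le2e_0(G)e_0(G'),\qquad e_1(G\wedge G')\le2e_1(G)+2e_1(G').$$
*The same estimates hold for $\vee$ with $0$ and $1$ exchanged.*
2) *Let $\varepsilon_0:=1/64$ and $0<\varepsilon<1/2$. There is a word in $G$ of length $C\log^4(1/\varepsilon)$ that has value $\tau$ up to $\varepsilon$ whenever $G$ has value $\tau$ up to $\varepsilon_0$.*

*Proof.* **Proof of 1):** Set $\neg G:=JG^{-1}$. All traceless elements of $SU(2)$ are conjugate. Choose $V,W\in SU(2)$ with $VJV^{-1}=i(\sigma_1+\sigma_2)/\sqrt2$ and $W(i\sigma_3)W^{-1}=J$. With $H:=VG'V^{-1}$ define

$$G\wedge G':=W\,GHG^{-1}H^{-1}\,W^{-1}.$$

For $G=G'=J$ the commutator equals $i\sigma_3$, which gives the estimate for $e_1$. The estimate for $e_0$ follows from

$$GH-HG=(G-I)(H-I)-(H-I)(G-I).$$

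Finally, set $G\vee G':=\neg(\neg G\wedge\neg G')$.

**Proof of 2):** The map $G\mapsto(G\wedge G)\vee(G\wedge G)$ contains $G^{\pm1}$ sixteen times and replaces $e_\tau$ by at most $32e_\tau^2$. After $n$ iterations the error is at most $2^{-2^n}$. □

Using a balanced tree, a conjunction of $n$ matrices is a word of length $Cn^2$ with

$$e_0\Big(\bigwedge_jG_j\Big)\le4n^2\min_je_0(G_j),\qquad e_1\Big(\bigwedge_jG_j\Big)\le4n^2\max_je_1(G_j). \tag{3}$$

The dual bounds hold for disjunctions. In particular, one input of value $0$ determines a conjunction even if the other inputs are arbitrary matrices.

Since $JZ(\varphi)J^{-1}=Z(-\varphi)$, a logical value can also switch a phase on or off:

$$\big\|Z(\varphi/2)\,G\,Z(-\varphi/2)\,G^{-1}-Z(\tau\varphi)\big\|\le2e_\tau(G). \tag{4}$$

Until the end of Section 4, let $\delta=2^{-\ell}$ with an integer $\ell\ge2$. An error $O(\delta^\infty)$ means that, for every prescribed exponent $\nu$, the construction can be carried out with error at most $C\delta^\nu$. The constants in its cost may depend on $\nu$. Substituting such approximations into a word of length $\delta^{-C}$ again gives an error $O(\delta^\infty)$. We nest these constructions only a bounded number of times.

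### 3.2. Tests of one variable

We use the Shinnar–Le Roux factorization [15] in the form of [8, Theorem 2]. It concerns a matrix Laurent polynomial in $z$ that has only even exponents in $[-2n,2n]$ and maps the unit circle to $SU(2)$. Such a polynomial is a product of a constant in $SU(2)$ and at most $2n$ factors $z\Pi+z^{-1}(I-\Pi)$, where each $\Pi$ is an orthogonal projection of rank one. For $z=e^{i\theta/2}$ these factors are conjugates of $Z(\theta/2)$.

**Lemma 3.2.** *Let $n\ge1$.*

1) *Let $a$ be a complex trigonometric polynomial of degree at most $n$ with $|a|\le1$. There is a $2\pi$-periodic word $G$ of length $Cn$ in $Z(\theta/2)$ such that*
$$\|G(\theta)-Z(\varphi)\|^2\le2|a(\theta)-e^{i\varphi}|\qquad\text{for all }\theta,\varphi\in\mathbb R.$$
2) *For every arc $\mathcal I\subset\mathbb R/2\pi\mathbb Z$ there is a periodic word of length $Cn$ in $Z(\theta/2)$ with value $\chi_{\mathcal I}(\theta)$ up to $C(1+n\operatorname{dist}(\theta,\partial\mathcal I))^{-3/2}$.*

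*Proof.* **Proof of 1):** The Fejér–Riesz theorem, followed by a frequency shift, gives $b$ of degree at most $n$ with $|a|^2+|b|^2=1$. Apply the factorization to the matrix $G\in SU(2)$ with first column $(a,b)^T$. We have

$$\|G-Z(\varphi)\|^2=|a-e^{i\varphi}|^2+|b|^2=2\operatorname{Re}(1-ae^{-i\varphi}).$$

**Proof of 2):** The Jackson kernel, proportional to $(\sin(n\theta/2)/\sin(\theta/2))^4$, is a probability density of degree less than $2n$. Its mass outside $(-t,t)$ is at most $C(1+nt)^{-3}$. Apply 1) to its convolution with $e^{i\pi\chi_{\mathcal I}/2}$, and conjugate $Z(\pi/2)$ to $J$. □

If dyadic multiples of the phase are available, far fewer factors suffice.

**Lemma 3.3.** *For $1\le n\le C\ell$ there is a periodic word $S_n(\theta)$ of length $\ell^C$ in the matrices $Z(2^{j-1}\theta)$, $0\le j\le n$, with the following values up to $O(\delta^\infty)$: it is $1$ on $[2^{-n},\pi-2^{-n}]$ and $0$ on $[-\pi,0]$.*

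*Proof.* Lemma 3.2, part 2), with a fixed large degree, and Lemma 3.1, part 2), separate any two fixed disjoint closed arcs. We obtain words $H_1,H_2$ of length $\ell^C$ such that, up to $O(\delta^\infty)$,

- $H_1$ is $1$ on $[\pi/4,\pi/2]$ and $0$ on $[-\pi,0]$;
- $H_2$ is $1$ on $[0,\pi/2]$ and $0$ on $[-\pi,-\pi/2]$.

Define

$$H(\theta):=\bigvee_{j=0}^n\Big(H_1(2^j\theta)\wedge\bigwedge_{0\le l<j}H_2(2^l\theta)\Big).$$

If $\theta\in[2^{-n},\pi/2]$, then $2^j\theta\in[\pi/4,\pi/2]$ for some $j\le n$, and the corresponding term has value $1$.

If $\theta\in[-\pi,0]$, every term has value $0$. Indeed, either $2^j\theta\ge-\pi$, or there is $l<j$ with $2^l\theta\in[-\pi,-\pi/2]$. By (3), the word $S_n(\theta):=H(\theta)\vee H(\pi-\theta)$ has the stated properties. □

### 3.3. Tables

Fix orthonormal coordinates $y=Ox$ and put $\eta:=1/(10d)$.

**Lemma 3.4.** *Consider a cubic grid in the variable $y'$ with mesh $\rho\in[\delta^C,1]$, and set $M:=\rho^{-d'}$. Let $\tau(Q)\in\{0,1\}$ be given for each cell $Q$. There is a pulse of duration at most $\ell^CM$ and area at most $\ell^C\sqrt M$ with value $\tau(Q)$ up to $O(\delta^\infty)$ whenever*

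$$x\in\Omega,\qquad y'\in Q,\qquad\operatorname{dist}(y',\partial Q)\ge\eta\rho.$$

*It consists of at most $\ell^CM$ constants and factors $Z(k\cdot x)$, with $\sum|k|\le\ell^CM$.*

*Proof.* Restrict the step function $\tau$ to $[-\pi,\pi)^{d'}$ and let $\Phi=\sum_kc_ke^{ik\cdot y'}$ be a tensor-product Fejér mean of it. We can choose $B=2^r\le C/\rho$ such that the frequencies lie in $\{-B/2,\dots,B/2-1\}^{d'}$ and $|\Phi-\tau(Q)|\le\varepsilon_0/4$ at the stated points. We have $0\le\Phi\le1$, so Parseval's identity gives $\sum|c_k|\le B^{d'/2}$. Put

$$X_k(y'):=i\begin{pmatrix}0&c_ke^{ik\cdot y'}\\ \bar c_ke^{-ik\cdot y'}&0\end{pmatrix},\qquad W:=\prod_ke^{\lambda X_k},$$

where $0<\lambda\le2$ and the product is in lexicographic order. Then $\sum X_k=i\Phi\sigma_1$, and

$$e^{\lambda X_k(y')}=Z(k\cdot y'/2)\,e^{\lambda X_k(0)}Z(-k\cdot y'/2).$$

Merge adjacent $Z$ factors. The lexicographic path has length at most $CB^{d'}$, so $W$ has duration at most $CM$ and area at most $C\lambda\sqrt M$.

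To estimate the nonlinear error, halve the ordered frequency list $rd'$ times. Each level partitions the frequencies into congruent boxes $\beta$. Let $\Phi_\beta$ be the part of $\Phi$ with frequencies in $\beta$. For skew-Hermitian matrices,

$$\|e^Xe^Y-e^{X+Y}\|\le\tfrac12\|XY-YX\|\le\tfrac12(\|X\|^2+\|Y\|^2).$$

Applying this at every halving gives

$$\|W-e^{i\lambda\Phi\sigma_1}\|\le\frac{\lambda^2}2\sum_{\rm levels}\sum_\beta|\Phi_\beta(y')|^2. \tag{5}$$

We bound the square function for congruent boxes by a standard argument, cf. [20]. Fix a level with side lengths $L_1,\dots,L_{d'}$ and write $\beta=\beta_0+k_\beta$, where $k_\beta\in\prod_lL_l\mathbb Z$. If $\sum|z_\beta|^2=1$, then, with normalized convolution,

$$\sum_\beta z_\beta\Phi_\beta=\Phi*(\mathcal D\mathcal P),\qquad\mathcal D:=\sum_{k\in\beta_0}e^{ik\cdot y'},\qquad\mathcal P:=\sum_\beta z_\beta e^{ik_\beta\cdot y'}.$$

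Divide the torus into cells with sides $2\pi/L_l$. On each cell the mean of $|\mathcal P|^2$ is $1$. Moreover, $|\mathcal D|\le\prod_l\min\{L_l,\pi/|y_l|\}$, so the average over the cells of $\sup|\mathcal D|$ is at most $C\prod_l\log(2L_l)$. Hence $|\sum z_\beta\Phi_\beta|\le Cr^{d'}$, and duality gives $\sum_\beta|\Phi_\beta|^2\le Cr^{2d'}$ at every point.

Now take $\lambda=\pi/(2n)$. By (5),

$$\|W^n-e^{i\pi\Phi\sigma_1/2}\|\le Cr^{2d'+1}/n.$$

Since $r\le C\ell$, this is at most $\varepsilon_0/2$ for some $n\le\ell^C$. Then $W^n$ has value $\tau(Q)$ up to $\varepsilon_0$. Lemma 3.1, part 2), completes the proof. □

### 3.4. Nonlinear gradient fields

The next lemma simulates a polynomial gradient field with a constant-factor loss in time. Its one-variable step is the Hamiltonian simulation idea of [10].

**Lemma 3.5.** *Let $h$ be a real polynomial with degree and coefficients bounded by $C$. Let $\kappa>0$ and $|\mu|\le\delta^{-C}$. On $\Omega$, the matrix $Z(\mu h(x))$ agrees up to $O(\delta^\infty)$ with a word of length $C(|\mu|+\delta^{-\kappa})$ in $Z(x_1),\dots,Z(x_d)$.*

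*Proof.* Multiply $h$ by a smooth cutoff that equals $1$ on $\Omega$ and is supported in $(-\pi/2,\pi/2)^d$. On $\Omega$ we obtain

$$h=\sum_{k\in\mathbb Z^d}\alpha_k\cos\theta_k,\qquad\theta_k=2k\cdot x+\varphi_k,$$

where $\alpha_k$ decays faster than every power of $|k|$. Dropping the terms with $|k|>B:=\delta^{-\kappa/(2d+2)}$ changes $\mu h$ by $O(\delta^\infty)$.

A Taylor polynomial in $\cos\theta$ of degree $C(|\mu\alpha_k|+\ell)$ approximates $e^{i\mu\alpha_k\cos\theta}$ up to $O(\delta^\infty)$. Divide it by one plus its uniform error and apply Lemma 3.2, part 1). The matrix $Z(\theta_k/2)$ is a word of length $C(1+|k|)$ in the $Z(x_l)$. The product over $k$ therefore has length at most

$$C\sum_{|k|\le B}(|\mu\alpha_k|+\ell)(1+|k|)\le C(|\mu|+\ell B^{d+1})\le C(|\mu|+\delta^{-\kappa}).\qquad\square$$

We can now define $w^*$. One period contains $2d$ smooth gradient lobes whose time integrals are plus and minus the coordinate vectors. Before and after each lobe there is a pause long enough to realize any constant in $SU(2)$.

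Without RF, the lobes produce $Z(\pm x_l/2)$ and cancel. Conjugating one lobe by $J$ makes the period produce $Z(x_l)$ or $Z(-x_l)$. Consequently, **every word of length $n$ in $Z(x_1),\dots,Z(x_d)$ is realized in $n$ periods of $w^*$.**

## 4. Upper bounds

### 4.1. The sign of a piecewise polynomial

Our tests are unreliable near grid lines. We handle this by voting over shifted grids, similarly to the median construction in [11].

Let $\rho\in[\delta^C,1]$, $M=\rho^{-d'}$ and $q\in\{1,\dots,4d\}$. Let $\mathcal G_q$ be the grid in $y'$ with grid values $\rho(\mathbb Z+\frac q{4d})$ in each coordinate. Let $\Omega_q$ be the set of points of $\Omega$ with

$$\operatorname{dist}\big(y_l,\rho(\mathbb Z+\tfrac q{4d})\big)\ge\eta\rho\quad(l<d),\qquad\operatorname{dist}\big(y_l,\delta(\mathbb Z+\tfrac q{4d})\big)\ge\eta\delta\quad(l\le d).$$

Since $2\eta<1/(4d)$, each condition fails for at most one $q$ at a given point. Hence every point of $\Omega$ lies outside at most $2d-1$ of the sets $\Omega_q$.

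**Lemma 4.1.** *Fix $q$. Suppose that $h(y)=\sum_\alpha c_\alpha(Q)y^\alpha$ for $y'$ in a cell $Q$ of $\mathcal G_q$, with degree and coefficients bounded by $C$. There is a propagator $G$ with*

$$e_{\chi_{\{h>0\}}}(G)\le C(1+|h|/\delta)^{-3/2}\qquad\text{on }\Omega_q. \tag{6}$$

*It can be chosen in either of the following ways.*

1) *Its duration is at most $\ell^C(\delta^{-1}+M)$ and its area is at most $\ell^C\sqrt M$.*
2) *If $M\le\delta^{-\gamma}$ for a fixed $\gamma\in(0,1)$, it is a word of length $C/\delta$ in $Z(x_1),\dots,Z(x_d)$.*

*Proof.* Choose $C_0$ larger than all $|c_\alpha(Q)|$. Round the coefficients, with error at most $2C_0\delta$, to

$$\hat c_\alpha(Q)=-C_0+2C_0\sum_{j=1}^{\ell}2^{-j}\tau_{\alpha,j}(Q),\qquad\tau_{\alpha,j}(Q)\in\{0,1\}. \tag{7}$$

Lemma 3.4 provides a pulse for each table $\tau_{\alpha,j}$.

It suffices to prove (6) for a function $\hat h$ with $|\hat h-h|\le C\delta$ on $\Omega_q$. Indeed, (6) is trivial where $|h|\le C'\delta$, and for large $C'$ the two functions have the same sign and comparable size elsewhere. Since $h$ is bounded, errors $O(\delta^\infty)$ are absorbed in (6).

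**Proof of 1):** We first extract the binary digits of the position. Put

$$z_l:=\tfrac14\big(y_l+2-\tfrac{q\delta}{4d}\big)\in(0,1).$$

For $1\le j\le\ell+2$, the $j$-th digit of $z_l$ is $1$ exactly when $\theta:=\pi(2^jz_l-1)$ lies in $[0,\pi)$ modulo $2\pi$. On $\Omega_q$ the distance from $\theta$ to $\pi\mathbb Z$ is at least $\eta2^{j-\ell-1}$. Thus $S_n(\theta)$ with $n=\ell-j+C$ has this digit as its value, up to $O(\delta^\infty)$. It uses only constants and factors $Z(k\cdot x)$ with $|k|\le C/\delta$. Its duration is at most $\ell^C/\delta$ and its area is at most $\ell^C$.

Truncating each $z_l$ to these digits defines $\hat y$ with $|\hat y_l-y_l|\le\delta$. Let $\hat h:=\sum_\alpha\hat c_\alpha(Q)\hat y^\alpha$. Expanding gives a linear combination, with constant coefficients, of at most $\ell^C$ products. Each product consists of boundedly many digits and table entries, so it is a conjunction.

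By (4), for every real $\mu$ the matrix $Z(\mu\hat h)$ agrees on $\Omega_q$, up to $O(\delta^\infty)$, with a word of length $\ell^C$ in the digit and table pulses. The parameter $\mu$ enters only through constant factors. Choose $C_1$ with $|\hat h|\le C_1$. Substituting these words into $S_\ell(\hat h/C_1)$ proves 1).

**Proof of 2):** Now let $\hat h:=\sum_\alpha\hat c_\alpha(Q)y^\alpha$ and $\theta:=\hat h/C_1\in[-1,1]$. Put $\kappa:=(1-\gamma)/4$ and choose $N=2^n$ with

$$\delta^{-(1+\gamma)/2}\le N<2\delta^{-(1+\gamma)/2}.$$

In this part, lengths refer to words in $Z(x_1),\dots,Z(x_d)$.

Applying Lemma 3.5 to each factor $Z(k\cdot x)$ turns a table pulse into a word of length $\ell^CM\delta^{-\kappa}$. The same lemma realizes the phases proportional to $2^{-j}\mu y^\alpha$ with length $C(2^{-j}|\mu|+\delta^{-\kappa})$. Switch these phases by the tables according to (4) and (7), and sum the lengths over $j$ and $\alpha$. For $|\mu|\le N$ this realizes $Z(\mu\theta)$ on $\Omega_q$, up to $O(\delta^\infty)$, with length

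$$C|\mu|+\ell^CM\delta^{-\kappa}\le CN. \tag{8}$$

From these words we build three tests. The first two are $S_+:=S_n(\theta)$ and $S_-:=S_n(\theta+1/N)$. They have length $\ell^CN\le C/\delta$.

The third test $F$ is the word of Lemma 3.2, part 2), for the arc $(0,\pi)$ and the parameter $\lceil1/(N\delta)\rceil$, evaluated at $N\theta$. By (8) it has length $C/\delta$. For $|\theta|<1/N$ it has value $\chi_{\{\theta>0\}}$ up to $C(1+|\theta|/\delta)^{-3/2}$.

The test $F$ has a sharp edge but is periodic. The other two tests remove its unwanted edges. Set

$$G:=S_+\vee(S_-\wedge F).$$

| Range | Inputs that determine $G$ | Value of $G$ |
|---|---|---|
| $\theta\ge1/N$ | $S_+$ has value $1$ | $1$ |
| $0<\theta<1/N$ | $S_-$ and $F$ have value $1$ | $1$ |
| $-1/N<\theta\le0$ | $S_+$ and $F$ have value $0$ | $0$ |
| $\theta\le-1/N$ | $S_+$ and $S_-$ have value $0$ | $0$ |

By Lemma 3.1, the error of $G$ in each row is at most a constant times the errors of the listed inputs. This proves (6). □

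### 4.2. Proofs of the upper bounds

Let $\Gamma=\{y_d>g(y')\}$ be an $s$-epigraph and put $\rho:=\delta^{1/s}$, so that $M=\delta^{-d'/s}$. For each $q$ take $g_\rho$ from Lemma 2.1 on the grid $\mathcal G_q$. Let $G_q$ be given by Lemma 4.1 for $h=y_d-g_\rho(y')$.

Within $\Omega$, the sets $\Gamma$ and $\{h>0\}$ differ by a set of measure at most $C\delta$. Integration in $y_d$ gives

$$\int_\Omega(1+|h|/\delta)^{-3}\,dx\le C\delta. \tag{9}$$

Therefore $\int_{\Omega_q}e_{\chi_\Gamma}(G_q)^2\,dx\le C\delta$. Define

$$U:=\bigvee_{\substack{\mathcal Q\subset\{1,\dots,4d\}\\|\mathcal Q|=2d}}\ \bigwedge_{q\in\mathcal Q}G_q.$$

Fix $x\in\Omega$. Every set $\mathcal Q$ contains an index with $x\in\Omega_q$, and at least one set $\mathcal Q$ contains only such indices. By (3),

$$e_\tau(U(x))\le C\max_{q:\,x\in\Omega_q}e_\tau(G_q(x))\qquad\text{for }\tau=0,1.$$

Hence $D_\Gamma(U)\le C\delta$. Lemma 3.1 extends this bound to Boolean combinations, at a constant-factor cost. For every $\Sigma\in\mathcal R(s,\Lambda)$ we thus obtain $D_\Sigma(U)\le C\delta$ with the cost bounds of Lemma 4.1.

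In the following choices $\delta$ is rounded up to a power of two. If this gives $\delta>1/4$, the claimed bound holds for the zero pulse.

*Proof of Theorem 2.2, part 1).* Use Lemma 4.1, part 2), with $\gamma=d'/s<1$. The resulting word is realized with $w^*$ in time $C/\delta$. Take $\delta$ to be a sufficiently large multiple of $1/T$. □

*Proof of the upper bound in Theorem 2.3.* Use Lemma 4.1, part 1), with $\delta=C_2L^{C_2}R$. Then $\ell\le\log_2(1/R)\le CL$. For sufficiently large $C_2$ we have

$$\ell^C\big(\delta^{-1}+\delta^{-d'/s}\big)\le T,\qquad\ell^C\delta^{-d'/(2s)}\le A.$$

Convex sets are covered by Lemma 2.1. □

*Proof of Theorem 2.4.* Apply Lemma 4.1, part 1), to the given polynomial with $\rho=M=1$, and combine the shifts as above. Since $\nabla h\ne0$ on the zero set, (9) follows by using $h$ as a local coordinate. We obtain error $C\delta$ with duration $\ell^C/\delta$ and area $\ell^C$. Take $\delta=C_2(\log T)^{C_2}/T$ with $C_2$ large. □

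## 5. Lower bounds

From (1) and Gronwall's inequality, the propagator of a pulse of duration $T$ is entire in $x$ and satisfies

$$\|U(x)-U(\tilde x)\|\le\tfrac T2|x-\tilde x|\quad(x,\tilde x\in\mathbb R^d),\qquad\|U(z)\|\le e^{T|z|/2}\quad(z\in\mathbb C^d). \tag{10}$$

We write $P:=|b|^2$.

### 5.1. The cost of an edge

*Proof of Theorem 2.2, part 2).* We use the Modica–Mortola substitution $\Psi(t):=\int_0^tr^2(1-r)^2\,dr$. By (10), $|\nabla P|\le T$. Also $P(1-P)\le|P-\chi_\Sigma|$ and $|\Psi(P)-\Psi(\chi_\Sigma)|\le|P-\chi_\Sigma|^2$. Thus

$$\|\nabla\Psi(P)\|_{L^1(\Omega)}\le2Tf_\Sigma(U),\qquad\|\Psi(P)-\Psi(\chi_\Sigma)\|_{L^1(\Omega)}\le2f_\Sigma(U).$$

Poincaré's inequality yields

$$\inf_{\lambda\in\mathbb R}\|\Psi(\chi_\Sigma)-\lambda\|_{L^1(\Omega)}\le C(T+1)f_\Sigma(U).$$

The left side is positive and independent of the pulse. □

### 5.2. The cost of storing a boundary

Let $\rho>0$ be small. Let $\nu$ range over the points of $\mathbb Z^{d'}$ with $|\rho\nu|\le1/4$, and now let $M\asymp\rho^{-d'}$ denote their number. Choose $\psi\in C_c^\infty((-\frac12,\frac12)^{d'})$ with $\psi=1$ on $[-\frac14,\frac14]^{d'}$. For $\tau\in\{0,1\}^M$ let $\Sigma_\tau$ be the epigraph of

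$$g_\tau(x'):=|x'|^2+c_0\rho^s\sum_\nu\tau_\nu\,\psi(x'/\rho-\nu).$$

These functions satisfy (H) with a constant $\Lambda_0(d,s)$. For $s=2$ and small $c_0$ they are also convex. Consider the points

$$x_\nu(z,t):=\big(\rho\nu+z,\ |\rho\nu+z|^2+t\big),\qquad z\in[-\rho/4,\rho/4]^{d'},\quad0<t<c_0\rho^s.$$

They lie in $\Omega$ and satisfy $\chi_{\Sigma_\tau}(x_\nu)=1-\tau_\nu$.

Equip $\mathbb R^M$ with the root mean square norm. For a class of pulses, consider all vectors $(P(x_\nu(z,t)))_\nu$ obtained from its members and all $(z,t)$. Let $\mathcal N$ be the least number of balls of radius $1/10$ that cover them.

**Lemma 5.1.** *Let $T,A\ge3$.*

1) *For the pulses of duration at most $T$, we have $\log\mathcal N\le CT(\log T)^{d+1}$.*
2) *For the pulses of area at most $A$ and arbitrary duration, we have $\log\mathcal N\le CA^2\log(A/\rho)$.*

*Proof.* Below, $\varepsilon>0$ is a sufficiently small constant.

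**Proof of 1):** Cut the pulse into $\lceil T\rceil$ pieces of duration at most $1$. By (10) and Cauchy's estimates, the propagator of each piece is within $\varepsilon/T$ on $\Omega$ of its Taylor polynomial of degree $C\log T$. This polynomial has at most $C(\log T)^d$ coefficients, all bounded by $C$. Rounding them with total error $\varepsilon/T$ leaves at most $\exp(C(\log T)^{d+1})$ possibilities per piece.

The product of the rounded polynomials differs from $U$ by at most $(1+2\varepsilon/T)^{\lceil T\rceil}-1\le C\varepsilon$. By (10), replacing $(z,t)$ by a point of an $\varepsilon/T$-net adds an error $C\varepsilon$. Such a net has at most $CT^d$ points.

**Proof of 2):** We use random sampling as in Campbell's product formula [3]. Put $\tilde U(t,x):=Z(-K(t)\cdot x/2)U(t,x)$, which does not change $|b|$. Then

$$\partial_t\tilde U=|u+iv|\,Y\tilde U,\qquad Y=\frac i2\begin{pmatrix}0&e^{-i\varphi}\\ e^{i\varphi}&0\end{pmatrix},\qquad\varphi=\arg(u+iv)+K(t)\cdot x.$$

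Pulses of area zero have $P=0$. Otherwise, cut the time interval into $n=\lceil A^2/\varepsilon^2\rceil$ pieces of equal area $\alpha\le A/n$. Independently choose $t_j$ in the $j$-th piece with density $|u+iv|/\alpha$. Let $W(x)$ be the time-ordered product of the matrices $e^{\alpha Y(t_j,x)}$.

Both the exact propagator of the $j$-th piece and $\mathbb E\,e^{\alpha Y(t_j,x)}$ equal $I+\alpha\,\mathbb EY(t_j,x)+O(\alpha^2)$, and both have norm at most $1$. Independence and telescoping give, at the final time,

$$\|\mathbb EW-\tilde U\|\le Cn\alpha^2\le C\varepsilon^2.$$

In $SU(2)$ we have $\|W-\tilde U\|^2=2-\operatorname{Re}\operatorname{tr}(\tilde U^*W)$. Hence $\mathbb E\|W-\tilde U\|^2\le C\varepsilon^2$ at every $x$. Some realization therefore has root mean square error at most $C\varepsilon$ on the points $x_\nu$.

At these points each of the $n$ phases has the form

$$\varphi(t_j,x_\nu)=\xi_0+\xi'\cdot\nu+\xi_d|\nu|^2.$$

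Since $\nu$ is an integer vector, the $d+1$ coefficients matter only modulo $2\pi$. Round them to precision $\varepsilon\rho^2/A$, and round $\alpha$ to precision $\varepsilon/n$. This changes $W(x_\nu)$ by at most $C\varepsilon$ and leaves at most $Cn(CA/\rho^2)^{(d+1)n}$ possibilities. □

*Proof of the lower bound in Theorem 2.3.* Suppose that for every $\tau$ some admissible pulse has $f_{\Sigma_\tau}(U)<c_1\rho^s$. The maps $(z,t)\mapsto x_\nu(z,t)$ preserve volume. Their images are disjoint and have total measure at least $c\rho^s$. If $c_1$ is small, averaging shows that for some $(z,t)$ the vector $(P(x_\nu))_\nu$ is within $1/10$ of $(1-\tau_\nu)_\nu$.

Thus $\mathcal N$ balls of radius $1/5$ cover $\{0,1\}^M$. Two vertices in one ball differ in at most $4M/25$ coordinates. By Hoeffding's inequality, a ball contains at most $2^Me^{-M/5}$ vertices. It follows that $\log\mathcal N\ge M/5$.

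For a sufficiently large constant $C_3$, this contradicts Lemma 5.1 if

$$\rho^{-d'}=C_3T(\log T)^{d+1}\qquad\text{or}\qquad\rho^{-d'}=C_3A^2\log A.$$

We also apply Theorem 2.2, part 2), to a fixed half-space. Altogether, the supremum in Theorem 2.3 is at least

$$c\max\Big\{T^{-1},\ \big(T(\log T)^{d+1}\big)^{-s/d'},\ \big(A^2\log A\big)^{-s/d'}\Big\}.$$

Finally, $R\ge\min\{T,A\}^{-C}$. If the second term of $R$ is the largest, then $\log T\le CL$. If the third is the largest, then $\log A\le CL$. This proves the claim. For $s=2$ all sets used in the argument are convex. □

### 5.3. The linear model

*Proof of Proposition 2.5.* Let $F_1:=b_{\rm lin}/i$ and $F_2:=|b_{\rm lin}|^2$. By (2), $F_j(x)=\int e^{i\xi\cdot x}\,d\mu_j(\xi)$. The measure $\mu_j$ has total variation at most $\min\{T,A\}^j$, and its support is covered by $CT^j$ unit balls.

Choose $\phi\in C_c^\infty(\Omega)$ with $0\le\phi\le1$ and $\phi=1$ on $\Sigma$. Plancherel's theorem gives

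$$\|F_j-\chi_\Sigma\|^2_{L^2(\Omega)}\ge c\int_{N<|\xi|<2N}\big|\hat\phi*\mu_j-\hat\chi_\Sigma\big|^2\,d\xi. \tag{11}$$

For large $N$, the classical Bessel asymptotics imply that $|\hat\chi_\Sigma|\le CN^{-(d+1)/2}$ on this shell, and that the integral of $|\hat\chi_\Sigma|^2$ over it is at least $c/N$.

Expanding the square bounds (11) below by $c/N-CA^jN^{-(d+1)/2}$. Taking $N=C_4A^{2j/(d-1)}$ with $C_4$ large proves the bounds in $A$.

For the bounds in $T$, take $N=C_4T^{j/d+\kappa}$. The $T^\kappa$-neighborhood of $\operatorname{supp}\mu_j$ has volume at most $CT^{j+d\kappa}$. For large $C_4$ it carries at most half of the integral of $|\hat\chi_\Sigma|^2$ over the shell. Outside this neighborhood, $|\hat\phi*\mu_j|\le C_nT^{j-n\kappa}$ for every $n$. Hence (11) is at least $c/N$ for large $T$. For bounded $T$, use the area bound with $A=T$. □

## 6. Conclusions

For the Bloch equation without relaxation or off-resonance, a region of smoothness $s>d-1$ can be refocused with the same order of duration as a slice. For lower smoothness, the worst-case duration is governed by the metric entropy of the boundary. For every $s$, the worst-case area is governed by the square root of this entropy. Up to logarithmic factors, a single pulse attains both bounds.

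The proofs are constructive, but the nested commutators produce large constants and logarithmic powers. We do not claim an advantage at the pulse durations used in clinical imaging. The results show that the global optimal value of (P) can decay at a rate that the $k$-space model does not predict. It remains open whether numerical methods such as that of [13] can find pulses with this behavior at moderate durations.
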